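# The Size and Exact Enumeration of Reduced Version Spaces for Context-free Grammars

Claude

*Autonomous unpublished manuscript*

**Keywords:** Induction, grammatical inference, version space, context-free grammars, asymptotic enumeration, polynomial delay.

**Abstract.** VanLehn and Ball proved that only finitely many reduced simple context-free grammars are consistent with a finite set of examples. This paper determines how many there can be. If the positive examples have total length $n$, the maximum is asymptotic to $(2n/\ln n)^{3/4}C_{n-1}B_{2n-1}$, where $C_j$ and $B_j$ are the Catalan and Bell numbers. The growth rate $n^{2n-o(n)}$ is already attained by almost every binary string, even if one counts only grammars with pairwise incomparable languages. It is not attained by a unary string. The paper also gives an algorithm that lists exactly the reduced grammars, with polynomial delay and polynomial memory, and it shows that language inclusion between reduced grammars for the same examples is undecidable.

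## 1. Introduction

The problem studied here comes from VanLehn and Ball's (1987) attempt to apply Mitchell's (1982) version space strategy to context-free grammars. Infinitely many grammars fit any finite set of examples. They therefore kept only the grammars that are *simple*, a mild normal form, and *reduced*, meaning that no rule can be spared. Their main theorem (their Theorem 3) says that finitely many grammars remain. This leaves a quantitative problem:

- Given:
  - positive strings of total length $n$, and
  - a finite set of negative strings,
- Find:
  - how large the set of consistent reduced simple grammars can be, and
  - an efficient way to produce exactly that set.

Their proof yields the bound $2^{O(n^2\log n)}$. A better bound is implicit in their *derivational version space*, a superset obtained by labelling derivation trees in all possible ways. However, equating the labels of two nodes can create new derivations, and these can make rules dispensable. It is therefore unclear how much of the superset is reduced.

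Our main result is that, for a string of distinct letters, almost all of it is. This determines the largest possible number of reduced grammars up to a factor $1+o(1)$. Over a fixed alphabet, where letters no longer identify their positions, a different construction shows that almost every string has $n^{2n-o(n)}$ reduced grammars with pairwise incomparable languages.

We also take up two questions from Section 4.1 of their paper. They found no algorithm for exactly the reduced set other than exhaustive search; we give one with polynomial delay. They suggested that language inclusion might be decidable within that set; we show that it is not.

Several later works are related. Shinohara (1994) proved a finiteness result of the same kind for length-bounded elementary formal systems and used it for identification in the limit. Dupont, Miclet and Vidal (1994) described the search space of regular inference by partitions of states. Nowlan (1987) and Giordano (1994) studied other ways of organizing the search for a context-free grammar. Domaratzki, Okhotin and Shallit (2007) counted context-free languages by grammar size, a problem in which rules need not be necessary for given examples. We know of no earlier matching bounds for the reduced set, and of no polynomial-delay algorithm for it.

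Section 2 fixes the terminology. Section 3 presents the counting theorems, and Section 4 presents the algorithmic results. Section 5 states what remains open. The three longest proofs are in the appendices.

## 2. Terminology

### 2.1 Grammars and presentations

All grammars are context-free and have start symbol $S$. Grammars that differ only by a renaming of the other nonterminals are identified. We write $L(G)$ for the language of $G$, $[k]$ for $\{1,\dots,k\}$, and $\log$ for the binary logarithm.

A *presentation* $P$ consists of disjoint finite sets $P^+$ and $P^-$ of nonempty strings, with $P^+\neq\emptyset$. Its *positive length* $n$ is the sum of the lengths of the strings in $P^+$. A grammar is *consistent* with $P$ if it generates all of $P^+$ and none of $P^-$. The next two definitions are VanLehn and Ball's.

**Definition 1** A grammar is *simple* if no right side is empty or a single nonterminal, and every nonterminal occurs in a derivation of some terminal string.

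**Definition 2** A grammar is *reduced* for $P$ if it is consistent with $P$ and no proper subset of its rules is. The *reduced version space* $V(P)$ is the set of simple grammars that are reduced for $P$.

Put $R(P)=|V(P)|$. We write $V(w)$ and $R(w)$ when $P^+=\{w\}$ and $P^-=\emptyset$.

Deleting rules never enlarges a language. Hence a consistent grammar is reduced exactly when every choice of one derivation tree per positive string uses all its rules.

### 2.2 Trees and labellings

A *simple tree* is an ordered tree whose leaves are terminals, whose root is an inner node, and in which an only daughter is always a leaf. These are the shapes of derivation trees of simple grammars.

A simple tree with $n$ leaves has at most $2n-1$ inner nodes. Consequently, a member of $V(P)$ has fewer than $2n$ rules, fewer than $2n$ nonterminals, and fewer than $3n$ symbols on all its right sides.

Up to renaming, a labelling of a tree $\tau$ is a partition of its inner nodes, with the block of the root named $S$. It determines a grammar, consisting of the rules applied at those nodes. Let $|\tau|$ be the number of inner nodes. The number of labelled simple trees over a fixed string of length $n$ is
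$$D(n)=\sum_\tau B_{|\tau|}.$$
Here $B_j$ is the number of partitions of a $j$-element set. We also write $C_j=\binom{2j}{j}/(j+1)$. We use the standard facts that there are $2^{O(n)}$ simple trees over the string and that $B_j=(\Theta(j/\log(j+1)))^j$ (see Flajolet & Sedgewick, 2009).

## 3. The size of reduced version spaces

### 3.1 The largest reduced version space

**Theorem 1** Every presentation $P$ of positive length $n$ satisfies $R(P)\le D(n)$. If $w$ consists of $n$ distinct letters, then $R(w)=(1-o(1))D(n)$. Moreover, as $n\to\infty$,
$$\max_P R(P)\ \sim\ D(n)\ \sim\ \Big(\frac{2n}{\ln n}\Big)^{3/4}C_{n-1}B_{2n-1},$$
where the maximum is over all presentations of positive length $n$.

In particular, the maximum is $(\Theta(n/\log n))^{2n}$. The upper bound essentially counts VanLehn and Ball's construction, and the substance of the theorem is the matching lower bound. The proof, in Appendix 1, shows that a randomly labelled tree for $w$ is almost always the only derivation tree of $w$ in the grammar it determines.

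### 3.2 Two letters are enough

One might suspect that this growth depends on a growing alphabet, or on counting many grammars for the same language. The next theorem excludes both explanations.

**Theorem 2** Fix an alphabet with at least two letters. There is a constant $c>0$ such that, for all large $n$ and all but a fraction $1/n$ of the strings $w$ of length $n$, the space $V(w)$ contains at least
$$\big(cn/\log^{10}n\big)^{2n}$$
grammars whose languages are finite and pairwise incomparable under inclusion.

The proof is in Appendix 2. Together with Theorem 1, it gives
$$\log R(w)=2n\log n-\Theta(n\log\log n)$$
for almost all $w$. The same formula holds if languages are counted instead of grammars.

The conclusion does not hold for every string, as Appendix 3 proves:

**Theorem 3** $R(a^n)\le 2^{O(n)}n^{1.95n}$.

### 3.3 The smallest reduced version space

Negative strings shrink the space. Over a fixed alphabet, the most they can do is bring it down to about the square root of the maximum.

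**Theorem 4** Over a fixed alphabet, the minimum of $R(P)$ among presentations of positive length $n$ is $(\Theta(n/\log n))^n$.

*Proof:* Let the alphabet have $\sigma$ letters, and put $k=\lceil n/\log n\rceil$. For each positive string $a_1\cdots a_s$ with $s\ge2$, take a rule $S\to X_{a_1,j_1}\cdots X_{a_s,j_s}$, with arbitrary indices in $[k]$. Add $X_{a,j}\to a$ for each nonterminal used, and $S\to a$ for each positive string $a$ of length one.

This grammar generates exactly $P^+$ and needs every rule. There are at least $k^{n-\sigma}$ choices, and at most $(\sigma k)!=2^{O(n)}$ of them are renamings of any one grammar. This proves the lower bound.

For the upper bound, let $P^+=\{w\}$, and let $P^-$ contain all other nonempty strings shorter than $2n$. Take $G\in V(P)$ and a derivation tree of $w$. Nodes with equal labels have equal yields, since otherwise substituting one subtree for the other would derive a negative string.

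Traverse the tree in preorder, pruning everything below any node whose label has already been met. By induction on yield length, the surviving rules derive the yield of every surviving node. So they are all the rules of $G$.

There are $2^{O(n)}$ possibilities for the unlabelled pruned tree, including the positions of its nodes in $w$. Suppose that $j$ of its nonterminal nodes have yields of length one. Their labels can be chosen in at most $B_j$ ways. At most $(n-j)/2$ other nodes repeat an earlier label, and each has fewer than $2n$ choices. All remaining labels are new. Finally, $B_j(2n)^{(n-j)/2}\le (O(n/\log n))^n$. ∎

## 4. Computing with reduced version spaces

### 4.1 Inclusion remains undecidable

The version space strategy orders grammars by language inclusion. Reducedness does not make this order computable.

**Theorem 5** No algorithm decides, given $P$ and $G_1,G_2\in V(P)$, whether $L(G_1)\subseteq L(G_2)$. This holds even when $P^-=\emptyset$.

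*Proof:* An *s-grammar* has rules $A\to a\gamma$, where $a$ is a terminal and $\gamma$ is a string of nonterminals, with at most one rule for each pair $(A,a)$. Such grammars are unambiguous. Friedman (1976) proved that inclusion between their languages is undecidable.

Let $G_1,G_2$ be s-grammars. We may assume that their languages are nonempty, that $S$ occurs on no right side, and that there are no useless rules. Both are then simple. Compute finite sets $P_i\subseteq L(G_i)$ whose derivations use every rule of $G_i$.

If $P_1\not\subseteq L(G_2)$, inclusion fails. Otherwise form $G_1'$ from $G_1$ by adding $S\to w$ for each $w\in P_2\setminus L(G_1)$. Both $G_1'$ and $G_2$ are unambiguous, and both use all their rules in deriving $P_1\cup P_2$. Hence both are reduced for that set. Since $L(G_1')\subseteq L(G_2)$ if and only if $L(G_1)\subseteq L(G_2)$, the supposed algorithm would contradict Friedman's theorem. ∎

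### 4.2 Canonical names

The space can nevertheless be listed efficiently. To avoid listing a grammar twice, we first need to recognize renamings.

**Lemma 1** Given $P$ and $G\in V(P)$, one can compute in polynomial time a form of $G$ that does not depend on the names of its nonterminals.

*Proof:* The *signature* of a rule is the set of substrings of positive strings that its right side derives. Signatures can be computed by context-free parsing.

Suppose that distinct rules $A\to\beta$ and $A\to\beta'$ have equal signatures. We claim that any substring of a positive string derivable from a nonterminal is derivable from it without $A\to\beta$. Indeed, if that rule is applied at the root, we can start with $A\to\beta'$ instead. The nonterminal daughters of the root have strictly shorter yields, so induction on length proves the claim. The claim contradicts reducedness.

We can therefore sort the rules of each nonterminal by signature, and number the nonterminals in breadth-first order from $S$. ∎

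### 4.3 The reduced version space is a tree

Let $G_0=\{S\to w:w\in P^+\}$, which belongs to $V(P)$. We use two operations:

- A *merge* identifies two nonterminals. If one of them is $S$, the result is named $S$.
- A *fold* replaces a rule $S\to\alpha\beta\gamma$ by $S\to\alpha A\gamma$ and $A\to\beta$, where $A$ may be old or new.

These are variants of the merging and chunking operators of heuristic grammar induction (see Stolcke, 1994). We show that they reach all of $V(P)$ without ever leaving it.

**Lemma 2** There is a polynomial-time map Parent, depending only on $P^+$, such that for every $G\in V(P)\setminus\{G_0\}$:

1. $\mathrm{Parent}(G)\in V(P)$ and $L(\mathrm{Parent}(G))\subseteq L(G)$;
2. $G$ is obtained from $\mathrm{Parent}(G)$ by one merge or one fold;
3. iterating Parent leads from $G$ to $G_0$ in $O(n^2)$ steps.

*Proof:* All choices below are made in a fixed order on the canonical form. Count the occurrences of each nonterminal on right sides, and give $S$ one additional occurrence as the start symbol. A nonterminal is *shared* if it has at least two occurrences.

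*Splitting.* Suppose that some $A$ is shared. Replace one right-side occurrence of $A$ by a new nonterminal $A'$. Then give $A'$ a copy of every rule that $A$ now has. The language is unchanged. Delete rules one at a time, for as long as this is possible while still generating $P^+$. The result $G'$ is the parent, and it satisfies (1).

Merging $A'$ with $A$ maps $G'$ to a subset of $G$ that generates $P^+$. As $G$ is reduced, this subset is all of $G$. Thus every occurrence in $G$ has a counterpart in $G'$. The chosen occurrence shows that $A'$ survives, and another occurrence shows that $A$ survives. So (2) holds, and $G'$ has exactly one more nonterminal than $G$.

*Unfolding.* Suppose that nothing is shared. Since $G\ne G_0$, there is a rule $S\to\alpha A\gamma$. Here $A\neq S$, and this is the only occurrence of $A$. Choose a rule $A\to\beta$ and replace it by $S\to\alpha\beta\gamma$. If $A$ has no other rule, also delete $S\to\alpha A\gamma$. The result $G'$ is the parent.

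The new rule was not in $G$, since otherwise $A\to\beta$ would have been dispensable. So (2) holds. The grammar $G'$ is simple and has the same language as $G$.

To see that $G'$ is reduced, take any derivations of $P^+$ in $G'$. Expanding the new rule into the two old ones gives derivations in $G$, and these use all of $G$. They use $A\to\beta$, so the new rule was used. They use every rule other than these two, so all such rules were used in $G'$. If $A$ retains a rule, its use requires $S\to\alpha A\gamma$. This proves (1).

*Termination.* There are fewer than $2n$ consecutive splittings, because each adds a nonterminal. From the first unfolding onward, $S$ occurs on no right side. The number of $S$-rules is then at most $|P^+|$, and neither operation decreases it.

An unfolding increases this number if $A$ has several rules. Otherwise it removes a nonterminal and creates no sharing, so the next step, if any, is another unfolding. Thus only $O(n)$ steps can pass without an increase, which proves (3). ∎

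### 4.4 The enumeration algorithm

**Theorem 6** There is an algorithm that outputs every member of $V(P)$ exactly once and outputs nothing else. Its memory, and its running time before, between and after outputs, are polynomial in the total length of $P$.

*Proof:* We apply the reverse search method of Avis and Fukuda (1996). By Lemma 2, Parent makes $V(P)$ a tree with root $G_0$ and depth $O(n^2)$. The children of a grammar $H$ are found as follows:

1. Form the $O(n^3)$ results of one merge or one fold in $H$.
2. Keep those in $V(P)$. This requires checking the form of the rules, parsing the examples, and parsing the positive examples again with each rule deleted in turn.
3. Put the survivors in canonical form, remove duplicates, and keep those whose parent is $H$.

This takes polynomial time. A depth-first traversal that outputs each grammar on first arrival therefore has the stated bounds. ∎

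The tree also gives exact boundary sets. Its ancestor relation is decidable in polynomial time and implies language inclusion, and $V(P)$ consists precisely of the grammars between $G_0$ and a leaf. When a new negative string arrives, move each leaf toward the root until it rejects the string, and discard duplicates and proper ancestors of other results. This gives the new leaves. A new positive string changes the tree, and the algorithm is run again.

## 5. Conclusions

The finiteness theorem for reduced context-free grammars now has an asymptotically exact form. The exponent in the growth rate $n^{2n-o(n)}$ is typical over every fixed alphabet with at least two letters, and negative examples can at best halve it. Although the space is this large, each of its members can be produced at polynomial cost.

Some questions remain. For fixed alphabets, the upper and lower bounds have $\log n$ and $\log^{10}n$ in their denominators, and we have not closed this gap. The exponent for $a^n$ is only placed between 1 and 1.95. We have not treated the context-sensitive extension in VanLehn and Ball's appendix.

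## Appendix 1. Proof of Theorem 1

For the upper bound, take $G\in V(P)$ and choose one derivation tree for each positive string. If there are several strings, join their trees, in a fixed order, under a new root labelled $S$. This gives a labelled simple tree over the concatenation of the strings. It determines $G$, since every rule is used. Hence $R(P)\le D(n)$.

For the rest of the appendix, $n$ is large and $w$ has $n$ distinct letters. Put $N=2n-1$ and $\Delta=\lceil5\log n\rceil$.

Each node of a tree over $w$ spans an interval of letters. The *ends* of the node are the two gaps that bound this interval, counting the gaps before and after $w$. In a simple tree, distinct inner nodes have distinct spans. Call a simple tree *sparse* if each gap is an end of at most $2\Delta$ inner nodes.

**Lemma 3** Let $\tau$ be a sparse tree over $w$, and let $k\ge n^{0.95}$. Label its inner nodes independently and uniformly from $[k]$, and take the root's label as the start symbol. With probability $1-O(n^{-0.4})$, uniformly in $\tau$ and $k$, the resulting grammar has only one derivation tree for $w$.

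*Proof:* We identify a likely property of the labelling and show that it rules out a second derivation tree.

*Step 1: small sets have few coincidences.* Two inner nodes *touch* if they have an end in common. The *clusters* of a set $U$ of inner nodes are its connected components under touching. Define
$$f(U)=\#\text{clusters of }U+\#\text{distinct labels in }U-|U|.$$

Each node touches at most $4\Delta$ nodes. So there are $O(n^c\Delta^{10})$ sets with at most ten nodes and exactly $c$ clusters. Such a set has $f(U)<0$ only if at least $c+1$ of its nodes repeat an earlier label, which has probability $O(k^{-c-1})$. Summing over $c\le10$ gives $O(\Delta^{10}n^{-0.45})$. We may therefore assume that
$$f(U)\ge0\quad\text{whenever }|U|\le10.\tag{1}$$

Call $U$ *tight* if $f(U)=0$. Adding a node that touches $U$, or that shares a label with $U$, cannot increase $f$. Adding one that does both decreases $f$. Thus (1) implies:

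> (∗) Let $U$ be tight, with $|U|\le9$. If $u\notin U$ touches $U$ or shares a label with $U$, then it does not do both, and $U\cup\{u\}$ is tight.

*Step 2: cutting a second tree into pieces.* Suppose that $\tau'$ is a different derivation tree of $w$. Put above each tree a new root, with a new label, whose daughters are a new terminal $\vdash$, the old root, and a new terminal $\dashv$. Properties (1) and (∗) will be applied only to old nodes.

For each inner node $x$ of $\tau'$, choose a node $\rho(x)$ of $\tau$ at which the same rule is applied. If the $j$th daughter $x'$ of $x$ is inner and $\rho(x')$ is not the $j$th daughter of $\rho(x)$, cut the edge between $x$ and $x'$.

Each resulting *piece* is a copy of a fragment of $\tau$, and we describe it by nodes of $\tau$. It has a *top* $v$ and a *frontier*. The frontier is a left-to-right sequence of terminals and *holes*, the holes being the inner nodes that correspond to cut edges. The following facts are immediate:

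- The spans in $\tau$ of the frontier entries partition the span of $v$.
- Each hole $z$ is filled by a piece whose top differs from $z$ but has the same label.
- A frontier containing a hole has at least two entries, because $\tau$ is simple.
- Each terminal has the same position in both trees, because the letters are distinct.

The *extent* of a piece is the span in $\tau'$ of its highest node. A piece has *height* zero if it has no holes. Otherwise its height is one more than the greatest height of its fillers. A piece of height zero is a complete subtree of $\tau$, so its extent equals the span of its top.

*Step 3: pieces of height one.* Consider such a piece, with top $v$ and holes $z_1,\dots,z_p$ in left-to-right order. Let $y_i$ be the top of the filler of $z_i$.

The $y_i$ also have disjoint spans in left-to-right order, and $y_i\neq z_i$. The pairs $\{z_i,y_i\}$ are therefore distinct edges of a forest. Indeed, a cycle or repeated edge would give a finite set that the order-preserving map $z_i\mapsto y_i$ permutes without fixed points. It follows that a set containing $q$ of these pairs has at least $q$ more nodes than labels. By (1), if it has at most ten nodes, it has at least $q$ clusters.

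If two holes are adjacent in the frontier, they touch, and so do the tops of their fillers. If $z_i$ is adjacent to a terminal, then $z_i$ and $y_i$ have the same end on that side. This excludes three patterns:

- Three consecutive holes would give three pairs in at most two clusters.
- Two consecutive holes next to a terminal would give two pairs in one cluster.
- A hole $z_i$ between two terminals would have the same span as $y_i$.

So every hole is the first or last entry of the frontier. In particular, the piece containing the new root does not have height one. Hence $v$ is an old node, and it touches every hole.

If there were two holes with terminals between them, then $\{v,z_1,y_1,z_2,y_2\}$ would be one cluster containing two pairs. Only two cases remain:

- (i) The frontier consists of two holes.
- (ii) There is one hole, at an end of the frontier, and all other entries are terminals.

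In both cases the set $U$ of all $z_i$ and $y_i$ is tight. Also $v\notin U$. It is a proper ancestor of each $z_i$. In case (i), $v=y_i$ would make $U$ a single cluster. In case (ii), $y_1$ has an end strictly inside the span of $v$.

Since $v$ touches $U$, property (∗) shows that $W=U\cup\{v\}$ is tight and that no other node of $W$ has the label of $v$. We have $|W|\le5$. In both cases, each end of the piece's extent is an end of a node of $W$.

*Step 4: there is no piece of height two.* Suppose there is one. It has a hole $z$ filled by a piece of height one, with top $v$ and set $W$ as in Step 3. By symmetry, assume that $z$ has a right neighbor in the frontier. Let $g$ be the right end of the filler's extent, and put $v_0=z$.

- If the neighbor is a terminal, then $g$ is an end of $v_0$.
- Otherwise the neighbor is a hole $u_1$. Its filler has a top $v_1$ and an extent beginning at $g$. If this filler's frontier begins with a terminal, then $g$ is an end of $v_1$.
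- Otherwise that frontier begins with a hole $u_2$, filled by a piece of height zero with top $v_2$. Then $g$ is an end of $v_2$.

In every case, the last $v_i$ defined touches $W$.

Put $W_0=W$ and $W_{i+1}=W_i\cup\{v_i,u_{i+1}\}$. We show by induction that $v_i$ neither belongs to nor touches $W_i$, and that $W_i\cup\{v_i\}$ is tight.

The node $v_0$ differs from $v$ and has its label, so it is outside $W$, and (∗) applies. For the inductive step, $u_{i+1}$ touches $v_i$ and differs from it, so it is outside $W_i\cup\{v_i\}$. By (∗), its label is new and $W_{i+1}$ is tight. The node $v_{i+1}$ has that label and differs from $u_{i+1}$, so it is outside $W_{i+1}$. As $|W_{i+1}|\le9$, another application of (∗) completes the induction.

Thus no $v_i$ touches $W$, a contradiction.

A piece of greater height would have a piece of height two below it. The piece containing the new root therefore has height zero, so $\tau'=\tau$. ∎

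**Lemma 4** $R(w)=(1-o(1))D(n)$.

*Proof:* We use Stam's (1983) urn model. Choose $K\geq 1$ with
$$\Pr(K=k)=\frac{k^j}{e\,k!\,B_j},\tag{2}$$
and label $j$ objects independently and uniformly from $[K]$. The resulting partition is uniform, since a partition with $b$ blocks has probability $\sum_{k\ge b}1/(e\,(k-b)!\,B_j)=1/B_j$.

A uniform labelled simple tree is therefore obtained by choosing $(\tau,k)$ with weight $k^{|\tau|}/(e\,k!)$ and labelling $\tau$ from $[k]$. The total weight is $D(n)\ge B_N=n^{2n-o(n)}$. The pairs with $k<n^{0.95}$ have total weight at most
$$2^{O(n)}n^{1.9n}=o(B_N).\tag{3}$$

It remains to bound the weight of the trees that are not sparse. Call a simple tree *full* if it has $N$ inner nodes. Such a tree is binary except for a unary node above each leaf. There are $C_{n-1}$ of them, so $D(n)\ge C_{n-1}B_N$.

Every simple tree is obtained from a full tree by contracting some non-root inner nodes into their mothers, and contraction preserves sparseness. The trees obtained from any one full tree have total weight at most
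$$\sum_s\binom Ns B_{N-s}=B_{N+1}\le2nB_N.$$

Encode a full tree by listing its inner nodes in preorder, writing 1 for a binary node and 0 for a unary one. If the tree is not sparse, then its code or that of its mirror image contains $\Delta$ consecutive ones. There are $O(n4^n2^{-\Delta})=O(n^{-5/2}C_{n-1})$ such full trees. So the non-sparse trees have weight $O(n^{-3/2}D(n))$.

By Lemma 3, all but $o(D(n))$ labelled trees are the unique derivation tree of $w$ in their grammar. Each such grammar is simple and reduced. Different such labelled trees give different grammars, because the grammar determines the tree. ∎

**Lemma 5** $D(n)\sim(2n/\ln n)^{3/4}C_{n-1}B_N$.

*Proof:* A simple tree is specified by a tree without unary nodes, together with a set of leaves above which unary nodes are inserted. By the Kirkman–Cayley formula (Cayley, 1890), the number of trees without unary nodes that have $n$ leaves and $m$ inner nodes is
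$$\frac1m\binom{n-2}{m-1}\binom{n+m-1}{m-1}.$$
Denote its value at $m=n-1-i$ by $t_i$. Then
$$t_0=C_{n-1},\qquad \frac{t_i}{t_{i-1}}=\frac{(n-i)(n-i-1)}{i(2n-i-1)}.$$
Hence $t_i/t_0\le(n/2)^i/i!$, with asymptotic equality uniformly for $i\le n^{0.1}$.

Let $K$ have distribution (2) with $j=N$. Summing the weights used in Lemma 4 gives
$$D(n)=C_{n-1}B_N\,\mathbb E F(K),\qquad F(k)=\Big(1+\frac1k\Big)^n\sum_i\frac{t_i}{t_0}k^{-i}.$$
The estimates for $t_i$ show that $F(k)=(1+o(1))e^{3n/(2k)}$, uniformly for $k\ge n^{0.95}$. By (3), smaller $k$ contribute $o(1)$ to the expectation.

Let $\psi(x)=N/x-\ln x$, and let $\kappa$ be its zero. Then $\kappa\ln\kappa=N$, so $\kappa\sim2n/\ln n$. We have
$$\psi(k+1)\le\ln\frac{\Pr(K=k+1)}{\Pr(K=k)}\le\psi(k).$$
Since $\psi'(x)\le-1/x$, the function $\psi$ is decreasing, and $|\psi(x)|\ge n^{-1/3}$ whenever $|x-\kappa|\ge n^{2/3}$. Summing geometric series gives
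$$\Pr\big(|K-\kappa|>3n^{2/3}\big)=O\big(n^{1/3}e^{-n^{1/3}}\big).$$
As $F(k)=e^{O(n^{0.05})}$ for $k\ge n^{0.95}$, these tails also contribute $o(1)$.

For the remaining $k$, we have $3n/(2k)=\tfrac34\ln\kappa+o(1)$. Hence $\mathbb EF(K)\sim\kappa^{3/4}$. ∎

The upper bound and Lemmas 4 and 5 prove Theorem 1.

## Appendix 2. Proof of Theorem 2

Let the alphabet have $\sigma\ge2$ letters, and put $h=\lceil3\log n\rceil$. In a uniformly random string, the substrings of length $h$ at two given positions agree with probability $\sigma^{-h}$, even if they overlap. So all but a fraction $n^22^{-h}\le1/n$ of the strings have no repeated substring of length $h$. Fix such a string $w$.

The construction lets many parts of the derivation share nonterminals, while a convexity argument keeps the derivation unique. The convexity idea goes back to Behrend (1946). Alon (2002) and Hesse (2003) used it in layered graphs of the kind that appears here.

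*Directions.* Put $\ell=h^2$ and $\Gamma=\mathbb Z_{h^3}\times\mathbb Z_{h^4}$. To each *direction* $v\in[h]$ assign $s_v=(v,v^2)\in\Gamma$. Then
$$s_{v_1}+\dots+s_{v_\ell}=\ell s_v\quad\Longrightarrow\quad v_1=\dots=v_\ell=v.\tag{4}$$
Indeed, in each coordinate the two sides, computed over the integers, differ by less than the modulus. So they are equal over the integers, and $\sum_t(v_t-v)^2=0$.

*Dividing the string.* Put
$$b=\Big\lfloor\frac{n}{h^{10}+h^9+\sigma h^2}\Big\rfloor,\qquad M=h^8b,\qquad q=\sigma hb.$$
Divide $w$ into $M$ *blocks* of length $\ell+h$, followed by $q$ *tags* of length $h$, followed by a remainder $z$. The last $h$ letters of block $i$ are its *marker* $m_i$. Every marker and every tag occurs only once in $w$.

Fix a bijection between the blocks and the triples $(g,v,j)\in\Gamma\times[h]\times[b]$, and call $v$ the direction of the block. The nonterminals other than $S$ are:

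- $Q(t,g,j)$, for $0\le t\le\ell$, $g\in\Gamma$ and $j\in[b]$;
- $X(a,v,r)$, for each letter $a$, direction $v$ and $r\in[b]$.

List the latter as $Y_1,\dots,Y_q$, and assign the tags to them in order.

*The choices.* A grammar is specified by two sets of choices.

First, for each $t\in[\ell]$, $g\in\Gamma$ and $v\ge2$, choose a permutation $\pi_{t,g,v}$ of $[b]$. When $t=0$ or $v=1$, let $\pi_{t,g,v}$ be the identity. The *route* of block $i=(g,v,j)$ is the sequence
$$Q_i^t=Q\big(t,\ g+ts_v,\ \pi_{t,g,v}(j)\big),\qquad 0\le t\le\ell.$$
Each $Q$-nonterminal lies on exactly one route of each direction.

Second, for each block $i$ and each $t\in[\ell]$, choose $X_i^t=X(a,v,r)$. Here $a$ is the $t$th letter of the block, $v$ is its direction, and $r\in[b]$ is arbitrary.

The rules are
$$\begin{aligned}
S&\to Q_1^0\cdots Q_M^0\,Y_1\cdots Y_q\,z,\\
Q_i^{t-1}&\to X_i^t\,Q_i^t &&(i\in[M],\ t\in[\ell]),\\
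Q_i^\ell&\to m_i &&(i\in[M]),\\
X(a,v,r)&\to a,\\
X(a,v,r)&\to\text{its tag}.
\end{aligned}$$
This grammar is simple, and its language is finite. It derives $w$ by following each route, rewriting the $X_i^t$ as letters, and rewriting the daughters $Y_1,\dots,Y_q$ of the root as tags. That derivation uses every rule.

*The grammar is reduced.* Consider any derivation tree of $w$. The yield of each of the first $M$ daughters of the root ends with a marker. These are $M$ different occurrences of markers, in left-to-right order, and $w$ has only $M$ such occurrences. Hence the $i$th daughter yields exactly block $i$ and finishes with the rule $Q_i^\ell\to m_i$.

Its $\ell$ steps lead from $Q_i^0$ to $Q_i^\ell$. By (4), all of them have the direction of block $i$, so they follow its route. The length of the block forces each $X_i^t$ to yield one letter. Finally, the daughters $Y_1,\dots,Y_q$ must cover $qh$ letters, so each yields its tag. The derivation tree is therefore unique, and the grammar belongs to $V(w)$.

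*The languages are incomparable.* Let $G$ and $G'$ come from this construction, and suppose that $L(G)\subseteq L(G')$.

The longest strings of either language are those in which every $X$-nonterminal is rewritten as its tag. Their length is the same in both grammars. In such a string, the tags and markers occupy fixed positions and identify the $X$-nonterminals and marker rules used. Consequently, every sequence of $\ell$ $X$-nonterminals followed by a marker that $Q_i^0$ derives in $G$ is also derived by $Q_i^0$ in $G'$.

By (4), in each grammar only one such sequence ends in $m_i$. Hence the two grammars make the same choices of $X_i^t$.

Next fix $i=(g,v,j)$ and $t$. In $G$, follow route $i$ for $t$ steps. Then follow the route of direction 1 through $Q_i^t$, and finish with that route's marker. Steps of direction 1 preserve the third index of $Q$. So in both grammars this marker is produced only by a nonterminal whose third index is $\pi_{t,g,v}(j)$.

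The corresponding derivation in $G'$ takes the same directions, since the $X$-nonterminals record them. It therefore ends at third index $\pi'_{t,g,v}(j)$. Thus $\pi=\pi'$, and all the choices agree.

*Counting.* Let $E=M\ell=h^{10}b=n-O(n/h)$. The number of choices is
$$(b!)^{\ell|\Gamma|(h-1)}\,b^E\ \ge\ (b/e)^{2E-E/h}\ \ge\ 2^{-O(n)}b^{2n},$$
where the last step uses $b\le2^h$. For large $n$ we have $b\ge n/(2h^{10})$, which completes the proof. ∎

## Appendix 3. Proof of Theorem 3

The *displacement* of a rule is the vector that records, for each symbol, its number of occurrences on the right side minus its number on the left. We use the following form of a theorem of Esparza (1997):

> Assign nonnegative integer counts to the rules of a grammar. Suppose that their total displacement, added to one occurrence of $S$, leaves zero of every nonterminal. Suppose also that every nonterminal is reachable from $S$ through rules of positive count. Then some derivation of a terminal string uses each rule exactly its assigned number of times.

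Let $G\in V(a^n)$ have $k$ nonterminals and $r$ rules.

A set of fewer than $2n$ nodes has at most $2^{2n}(2n)^{2n-k}$ partitions into $k$ blocks: choose the first node of each block, and assign the others. So the grammars with $k>n/20$ number at most $2^{O(n)}n^{1.95n}$.

Now suppose that $k\le n/20$. We adapt a subset-sum exchange of Eisenbrand and Shmonin (2006). Choose a set $H$ of at most $k-1$ rules through which every nonterminal is reachable from $S$. Take the rule counts of a derivation of $a^n$, all of which are positive.

Suppose that two different sets $J,J'$ of rules outside $H$ have equal total displacement. We may take them to be disjoint, with $J$ nonempty. Let $\mu$ be the least count in $J$. Subtract $\mu$ from the counts in $J$ and add it to those in $J'$. The total displacement is unchanged, the counts in $H$ remain positive, and some count becomes zero. Esparza's theorem then gives a derivation of $a^n$ that omits a rule, contrary to reducedness.

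So the subsets of rules outside $H$ have at least $2^{r-k}$ distinct total displacements. If a symbol occurs $d$ times in the grammar, its coordinate takes at most $d+1$ values among these totals. There are $k+1$ symbols and fewer than $5n$ occurrences. The arithmetic–geometric mean inequality gives
$$2^{r-k}\le\Big(1+\frac{5n}{k+1}\Big)^{k+1}\le101^{\,n/20+1},$$
where the second step holds because the middle expression increases with $k$. Hence $r\le0.4n$ for large $n$.

In a tree with $n$ leaves, the sum over inner nodes of the number of daughters minus one is $n-1$. The right sides of $G$ therefore have total length at most $n-1+r$. Thus $G$ can be written with at most $n+2r\le1.8n$ symbols, drawn from a set of at most $n$, and there are $2^{O(n)}$ ways to divide these into rules. This gives at most $2^{O(n)}n^{1.8n}$ further grammars and completes the proof. ∎
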